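# Optimal-Size Committees for Federated TD Learning in Heterogeneous Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Temporal Difference (TD) learning pools the data of $N$ agents. When their environments differ, the choice of agents determines the limit of the algorithm as well as its noise. We ask how many agents this limit depends on. On $n$ states, we show that every federation contains a weighted committee of $O(n/\delta^2)$ agents that reproduces the average reward exactly and the TD limit up to relative error $\delta$. One committee serves every common reward and every feature matrix, in both the average-reward and discounted settings. The bound involves neither $N$ nor any mixing time, and it is optimal until it reaches the trivial order $n^2$. The proof extends the recent linear-size sparsification of Eulerian graphs from single edges to arbitrary groups of edges that must be reweighted together.

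**Index Terms:** Federated learning, Markov processes, reinforcement learning, spectral sparsification.

## I. Introduction

In federated reinforcement learning, several agents collect data in their own environments and a server combines their updates. For policy evaluation with TD learning, the variance then falls linearly in the number of agents. This remains true when the environments differ [2]–[4], although the algorithm then converges to a compromise among the agents' own solutions. Personalized methods aim for the individual solutions instead [5].

Naskar, Thoppe, Negi, and Gupta [1] obtain this speedup with universal stepsizes under Markovian sampling, for both average and discounted rewards. They also bound the distance between the federated limit and the solution of any one agent. Their bound contains the condition numbers of the local TD matrices and a factor that is exponential in the number of states.

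Between one agent and all $N$ agents lies a question that does not seem to have been asked: *how many agents must the server retain to keep the federation's limit?* Client-selection methods such as [6] approximate the current aggregate gradient and select again as training proceeds. We want one selection that remains valid when the reward, the features, or the discount factor changes.

The average-reward TD matrix in [1] is a compression of a sum of directed graph Laplacians, one for each agent. Our question is therefore one of spectral sparsification. If every agent's Markov chain is reversible, the summands are symmetric and [7]–[9] apply. Otherwise, the antisymmetric part of a summand can exceed its symmetric part by a factor of order $n$, as it does on a directed cycle.

Sparsification of directed Eulerian graphs began with [10]. After intermediate bounds such as [11], Peng, Sachdeva, Zhang, and Zhao [12, Theorem 1.2] recently showed that $O(n/\delta^2)$ edges suffice. Anand [13] obtains optimal size for the stronger singular-value notion. These results reweight each edge separately, whereas a server can only multiply all of an agent's transitions by the same number. In particular, we cannot split the graph into clusters and set aside the edges between them, because every agent may use those edges.

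Our contributions are the following.

- **Parameter-free committees.** Every federation has a committee of $O(n/\delta^2)$ agents, with an absolute constant. The worst-case size is exactly of order $\min\{n/\delta^2,n^2\}$.
- **Linear speedup in the committee size.** With $k$ members, our bounds on the statistical error and on the squared distance to the federated limit both scale as $1/k$.
- **Sparsification by whole summands.** A sum of arbitrary directed graphs can be sparsified by keeping $O(n/\delta^2)$ of them. Single-edge summands give the existence theorem of [12].
- **A separation for function approximation.** The number of states cannot be replaced by the number of features. A single feature matrix with $d$ columns can require $\binom d2$ agents.

Table I places the sparsification result among earlier ones.

| Reference | Unit that is reweighted | Non-reversible | Units kept |
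|---|---|---|---|
| Batson et al. [7] | edge | ✗ | $O(n/\delta^2)$ |
| de Carli Silva et al. [8]; Lau et al. [9] | whole summand | ✗ | $O(n/\delta^2)$ |
| Jambulapati et al. [11] | edge | ✓ | $n\,\mathrm{polylog}(n)/\delta^2$ |
| Peng et al. [12] | edge | ✓ | $O(n/\delta^2)$ |
| Carathéodory's theorem | whole summand | ✓ | $O(n^2)$ |
| **This work** | **whole summand** | ✓ | $O(n/\delta^2)$ |

*Table I. Sparsifiers on $n$ vertices with relative error $\delta$.*

## II. Setup and Problem Formulation

There are $N$ agents on a common set of $n\ge2$ states, all following a fixed policy. Agent $i$ has reward function $\mathcal R_i(s,a)$. The policy induces a transition matrix $P_i$ and a mean reward vector $R_i$. Our main result needs only one condition on the environments.

**$\mathcal A_1$ (Ergodicity).** Every $P_i$ is irreducible and aperiodic.

Let $d_i$ be the stationary distribution of $P_i$, and put
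$$D_i=\operatorname{diag}(d_i),\qquad F_i=D_iP_i,\qquad c_i=D_iR_i .$$
The *flow* $F_i$ has both row sums and column sums equal to $d_i$. For a probability vector $w\in\mathbb R^N$, write $F_w=\sum_iw_iF_i$, and define $d_w,D_w,c_w$ likewise. A bar, as in $\bar F$, denotes uniform weights. The symmetric Laplacian $S_w$ is given by
$$f^\top S_wf=\tfrac12\sum_{u,v}F_w(u,v)(f_u-f_v)^2. \tag{1}$$
For flows, this equals $f^\top(D_w-F_w)f$.

A feature matrix $\Phi\in\mathbb R^{n\times d}$ has full column rank and rows $\phi(s)^\top$ of norm at most one. As in [1], we require in the average-reward case that its column space exclude $\mathbf 1$. For $\gamma\in[0,1)$, define
$$A_w=\Phi^\top(D_w-F_w)\Phi,\qquad \Upsilon_w=\Phi^\top(D_w-\gamma F_w)\Phi,$$
$$r_w=\mathbf 1^\top c_w,\qquad \theta_w=A_w^{-1}\Phi^\top(c_w-r_wd_w),\qquad \vartheta_w=\Upsilon_w^{-1}\Phi^\top c_w .$$
Uniform weights give the matrices $A,\Upsilon$ and the limits $r^*,\theta^*,\vartheta^*$ of the algorithms AvgFedTD(0) and ExpFedTD(0) in [1]. Putting all the weight on one agent gives that agent's own solution.

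We write $\|z\|_M^2=z^\top Mz$. The norms $\|\cdot\|_A$ and $\|\cdot\|_\Upsilon$ are the usual Dirichlet-type norms of TD learning [14]. An unsubscripted norm is the Euclidean or operator norm.

A *task* consists of a feature matrix, a discount factor, and a vector $R\in\mathbb R^n$ that is added to every agent's reward. We call $w$ a **$\delta$-committee** if, for every task,
$$r_w=r^*,\qquad \|\theta_w-\theta^*\|_A\le\delta\|\theta^*\|_A,\qquad \|\vartheta_w-\vartheta^*\|_\Upsilon\le\delta\|\vartheta^*\|_\Upsilon . \tag{2}$$
Its *size* is the number of nonzero weights. Our goal is to find the smallest size that can always be achieved.

## III. Main Results

A committee runs the algorithm of [1] with weighted averages at the server.

> **Algorithm 1: AvgFedTD(0) with weights $w$**
>
> Fix $\beta\in(1/2,1)$ and put $\beta_t=(t+1)^{-\beta}$. For $t=0,1,\dots,T-1$:
>
> 1. Each member $i$ observes its next transition $(s_t^i,a_t^i,s_{t+1}^i)$ and computes
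> $g_t^i=\phi(s_t^i)\big[\mathcal R_i(s_t^i,a_t^i)-r_t+(\phi(s^i_{t+1})-\phi(s^i_t))^\top\theta_t\big]$.
> 2. The server sets $\theta_{t+1}=\theta_t+\beta_t\sum_iw_ig_t^i$.
> 3. The server sets $r_{t+1}=r_t+\frac1{t+1}\big(\sum_iw_i\mathcal R_i(s_t^i,a_t^i)-r_t\big)$.
>
> Output $\bar\theta_T=\frac1T\sum_{t<T}\theta_t$.

The transition part of the heterogeneity assumption in [1] is optional here, but it improves our bounds.

**$\mathcal A_2$ (Heterogeneity).** For some $\varepsilon_p>0$, we have $|P_i-P_j|\le\varepsilon_pP_i$ entrywise for all $i,j$.

Set $\varepsilon=\min\{1,\varepsilon_p\}$ if $\mathcal A_2$ is assumed, and $\varepsilon=1$ otherwise. Throughout, $C,C_0,C_1,\dots$ are absolute constants that we have not optimized. The value of $C$ may change between occurrences.

**Theorem III.1 (Committees).** *Assume $\mathcal A_1$. For every integer $k$ with $C_0n\le k\le N$, there is a $\delta$-committee $w$ of size at most $k$ with*
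$$\delta=C_1\varepsilon\sqrt{n/k}\le\tfrac12,\qquad \max_iw_i\le 4/k .$$
*Moreover, $z^\top A_wz\ge\frac12z^\top Az$ and $z^\top\Upsilon_wz\ge\frac12z^\top\Upsilon z$ for every task and every $z$.*

For the next result, fix a task and let $R_{\max}$ bound the absolute rewards. Put
$$\lambda=\tfrac12\lambda_{\min}(A+A^\top),\qquad \tau=1+\max_{i,s}\sum_{t\ge0}\|P_i^t(s,\cdot)-d_i\|_1,\qquad \sigma^2=\tau^2\Big(\frac{R_{\max}^2}{\lambda}+\frac{\|\theta^*\|_A^2}{\lambda^2}\Big).$$

**Theorem III.2 (Linear speedup).** *Run Algorithm 1 with the committee of Theorem III.1 and independent trajectories. Then, as $T\to\infty$,*
$$\mathbb E\|\bar\theta_T-\theta^*\|_A^2\le\frac Ck\Big(\frac{\sigma^2}{T}+\varepsilon^2n\,\|\theta^*\|_A^2\Big)+o(1/T).$$
*The last term may depend on the instance and the committee.*

**Theorem III.3 (Lower bounds).**

*(i) For every $n\ge2$, there is a federation satisfying $\mathcal A_1$ in which every $\delta$-committee with $\delta\le1/2$ has size at least $(n-1)/(32\delta^2+2/n)$.*

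*(ii) For every $d\ge2$, there are a federation satisfying $\mathcal A_1$ and a feature matrix with $d$ columns that have the following property. If $\|\theta_w-\theta^*\|_A\le\frac12\|\theta^*\|_A$ for all $R$ in the column space of $\Phi$, then $w$ has size at least $\binom d2$.*

Theorem III.1 follows from a result about arbitrary nonnegative matrices.

**Theorem III.4 (Sparsification by whole summands).** *Let $F_1,\dots,F_N$ be any nonnegative $n\times n$ matrices, and let $c_1,\dots,c_N\in\mathbb R^n$. Define $S_w$ by (1), and assume that $\ker\bar S=\operatorname{span}\{\mathbf 1\}$. Let $\varepsilon\in(0,1]$ and a matrix $P$ satisfy, entrywise,*
$$|F_i-\operatorname{diag}(F_i\mathbf 1)P|\le\varepsilon F_i\quad\text{for all } i. \tag{3}$$
*(The choice $P=0$, $\varepsilon=1$ always works.) For every integer $k$ with $C_0n\le k\le N$, there is a probability vector $w$ of size at most $k$, with entries at most $4/k$, such that*
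$$F_w\mathbf 1=\bar F\mathbf 1,\qquad F_w^\top\mathbf 1=\bar F^\top\mathbf 1,\qquad c_w=\bar c, \tag{4}$$
$$|f^\top(F_w-\bar F)g|\le C\varepsilon\sqrt{n/k}\;\|f\|_{\bar S}\|g\|_{\bar S}\quad\text{for all } f,g\in\mathbb R^n. \tag{5}$$

**Remark III.5.** By Carathéodory's theorem, $n^2+n$ agents reproduce $(\bar F,\bar c)$ exactly. Theorems III.1 and III.3(i) therefore give the worst-case size $\Theta(\min\{n/\delta^2,n^2\})$ for $0<\delta\le1/2$. In the setting of Theorem III.3(ii), Carathéodory's theorem gives a matching $O(d^2)$ bound. We do not claim that the dependence on a small $\varepsilon_p$ is optimal.

**Remark III.6.** The heterogeneity gap in [1] bounds the error of a one-agent committee. It involves $((1+\varepsilon_p)/(1-\varepsilon_p))^n-1$, the differences among the rewards, and the condition numbers of the local matrices. With $C_0n$ suitably chosen agents, all three disappear from the relative error.

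**Remark III.7.** The selection of a committee uses the agents' models, and it is informative when $N\gg n$. Once the committee is selected, it is reused for all tasks with the universal stepsizes of [1].

## IV. Proofs

Section IV-A derives Theorems III.1, III.2, and III.4 from two intermediate lemmas. Section IV-B proves those lemmas using a structural result on weighted graphs, which Section IV-C establishes. The examples that prove Theorem III.3 are in Section V.

### A. Proofs of Theorems III.1, III.2, and III.4

**Lemma IV.1.** *In the setting of Theorem III.4, let $w$ be a probability vector with $\ker S_w=\operatorname{span}\{\mathbf 1\}$. Let $I$ be a set of $m\ge C_2n$ indices in its support. Then there is $x\in[-1,1]^N$, supported on $I$ and with at least $m/4$ entries equal to $-1$, such that the weights $w_i'=w_i(1+x_i)$ have the following properties. They sum to one, they leave $F_w\mathbf 1$, $F_w^\top\mathbf 1$, and $c_w$ unchanged, and*
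$$|f^\top(F_{w'}-F_w)g|\le C\varepsilon\sqrt{n/m}\;\|f\|_{S_w}\|g\|_{S_w}\quad\text{for all }f,g.$$

**Lemma IV.2.** *Under $\mathcal A_1$, Algorithm 1 with any probability vector $w$ and independent trajectories satisfies*
$$\limsup_{T\to\infty}T\,\mathbb E\|A_w(\bar\theta_T-\theta_w)\|^2\le C\tau^2(R_{\max}+\|\theta_w\|)^2\|w\|^2 .$$

***Proof of Theorem III.4.*** Start with uniform weights. While the current size $m_t$ exceeds $k$, apply Lemma IV.1 to the $\lceil m_t/2\rceil$ lightest members. Their weights are at most $2/m_t$ before the step, so no weight ever exceeds $4/k$. The identities (4) are preserved.

We have $m_{t+1}\le\frac78m_t$. Hence the error factors $\delta_t\le C\varepsilon\sqrt{n/m_t}$ of the steps satisfy
$$\sum_t\delta_t\le C\varepsilon\sqrt{n/k}\le\tfrac12,$$
provided $C_0$ is large enough.

Since row and column sums do not change, (1) gives $f^\top(S_{w'}-S_w)f=-f^\top(F_{w'}-F_w)f$. Thus $(1-\delta_t)S_w\preceq S_{w'}\preceq(1+\delta_t)S_w$. The kernel condition therefore persists, and $S_w\preceq2\bar S$ throughout. Adding the errors of the steps proves (5). ∎

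***Proof of Theorem III.1.*** Apply Theorem III.4 to the flows, with $P=P_1$ if $\varepsilon<1$ and $P=0$ otherwise. Let $\eta$ be the factor in (5). By enlarging $C_0$, we may assume $\eta\le1/4$.

By (4), $D_w=\bar D$ and $c_w+D_wR=\bar c+\bar DR$ for all $R$. Hence, for every task,
$$r_w=r^*,\qquad A_w\theta_w=A\theta^*,\qquad \Upsilon_w\vartheta_w=\Upsilon\vartheta^*.$$
Next, $A_w-A=-\Phi^\top(F_w-\bar F)\Phi$ and $\|z\|_A=\|\Phi z\|_{\bar S}$. So (5) gives
$$|z^\top(A_w-A)z'|\le\eta\|z\|_A\|z'\|_A .$$
In particular, $z^\top A_wz\ge(1-\eta)\|z\|_A^2$ for all $z$. For $z=\theta_w-\theta^*$, we get
$$(1-\eta)\|z\|_A^2\le z^\top A_wz=z^\top(A-A_w)\theta^*\le\eta\|z\|_A\|\theta^*\|_A .$$
The same argument applies to $\Upsilon$, because $\Upsilon_w-\Upsilon=-\gamma\Phi^\top(F_w-\bar F)\Phi$ and $\|z\|_\Upsilon^2\ge\gamma\|\Phi z\|_{\bar S}^2$. Thus (2) holds with $\delta=2\eta$. ∎

***Proof of Theorem III.2.*** Theorem III.1 gives $\|w\|^2\le4/k$ and $\|\theta_w\|\le2\lambda^{-1/2}\|\theta^*\|_A$. It also gives
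$$\|z\|_A^2\le2z^\top A_wz\le2\lambda^{-1/2}\|z\|_A\|A_wz\|,$$
so $\|z\|_A^2\le4\|A_wz\|^2/\lambda$. Lemma IV.2 now yields $\mathbb E\|\bar\theta_T-\theta_w\|_A^2\le C\sigma^2/(kT)+o(1/T)$. Combining this with (2) proves the claim. ∎

### B. Proofs of the Intermediate Lemmas

The following lemma is the main step. It modifies the matrix of *every* transition within one space of dimension $O(n)$, so that the modified matrices are small in total. Because no edge is left out, the bound survives any grouping of edges into agents. We write $e_u$ for the standard basis vectors.

**Lemma IV.3.** *Let $a(u,v)=a(v,u)\ge0$, $u\ne v$, be the weights of a connected graph on $n$ vertices with Laplacian $S$. There is a subspace $\mathcal U\subseteq\mathbb R^{n\times n}$ of dimension at most $Cn$, containing the diagonal matrices, with the following property. One can choose $B_{uv}\in e_ue_v^\top+\mathcal U$ for each ordered pair with $a(u,v)>0$ so that, for all matrices $X,Y$ with $n$ rows,*
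$$\sum_{u\ne v}a(u,v)\|X^\top B_{uv}Y\|_F\le C\,n^{1/4}\,\|X^\top SX\|_F^{1/2}\,\big(\operatorname{tr}Y^\top SY\big)^{1/2}. \tag{6}$$

We combine this with the partial-coloring approach of Reis and Rothvoss [15]. The potential comes from [7], and the search for a direction of small curvature follows Lau, Wang, and Zhou [9]. We use a single minimization in place of their walk.

***Proof of Lemma IV.1.*** Write $S=S_w$, and let $S^{+/2}$ be the square root of its pseudoinverse. Let $\mathcal H\subseteq\mathbb R^I$ consist of those $x$ that preserve the total weight, the row sums, the column sums, and $c_w$. It has codimension at most $4n$. Put
$$E_i=\frac{w_i}{\varepsilon}\big(F_i-\operatorname{diag}(F_i\mathbf 1)P\big),\qquad E(x)=\sum_{i\in I}x_iE_i .$$
By (3), $|E_i|\le w_iF_i$. For $x\in\mathcal H$, we have $F_{w'}-F_w=\varepsilon E(x)$, and this matrix annihilates $\mathbf 1$ on both sides. So it suffices to bound the norm of $M(x)=S^{+/2}E(x)S^{+/2}$ by $C\sqrt{n/m}$.

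Define
$$\mathcal M(x)=\begin{pmatrix}0&M(x)\\M(x)^\top&0\end{pmatrix},\qquad J(x,b)=b+\frac1m\operatorname{tr}\big(bI_{2n}-\mathcal M(x)\big)^{-1}-\frac Km\sqrt{\frac nm}\,\|x\|^2,$$
where $K$ is an absolute constant chosen below. Minimize $J$ over $x\in\mathcal H\cap[-1,1]^I$ and $b>\|M(x)\|$. A minimizer $(x,b)$ exists, since $J\to\infty$ when $b\to\infty$ or $b-\|M(x)\|\to0$. Comparison with the point $(0,\sqrt{2n/m})$ gives
$$\|M(x)\|<b\le(2\sqrt2+K)\sqrt{n/m}.$$
It remains to show that at least $m/2$ entries of $x$ are $\pm1$. Then $x$ or $-x$ proves the lemma.

Suppose instead that more than $m/2$ entries lie in $(-1,1)$, and call them free. Let $G=(bI_{2n}-\mathcal M(x))^{-1}$. Stationarity in $b$ gives $\operatorname{tr}G^2=m$. For every $y\in\mathcal H$ supported on free entries, the coefficient of $t^2$ in $J(x+ty,b)$ is nonnegative. That is,
$$\|G^{1/2}\mathcal M(y)G\|_F^2\ge K\sqrt{n/m}\,\|y\|^2. \tag{7}$$

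Let $X_1$ and $X_2$ be $S^{+/2}$ times the upper and lower $n$ rows of $G^{1/2}$. Define $Y_1,Y_2$ in the same way from $G$. Then
$$G^{1/2}\mathcal M(y)G=X_1^\top E(y)Y_2+X_2^\top E(y)^\top Y_1 .$$
For $l=1,2$, we have $X_l^\top SX_l\preceq G$ and $Y_l^\top SY_l\preceq G^2$. Therefore
$$\|X_l^\top SX_l\|_F\le\sqrt m,\qquad \operatorname{tr}Y_l^\top SY_l\le m .$$

Apply Lemma IV.3 with $a(u,v)=\frac12(F_w(u,v)+F_w(v,u))$, and put
$$\tilde E_i=\sum_{u\ne v}E_i(u,v)B_{uv},\qquad \hat E_i=\sum_{u\ne v}E_i(u,v)B_{vu},\qquad \Psi_i=X_1^\top\tilde E_iY_2+X_2^\top\hat E_iY_1 .$$
Since $\sum_i|E_i(u,v)|\le2a(u,v)$, (6) gives $\sum_i\|\Psi_i\|_F\le C_3n^{1/4}m^{3/4}$, where $C_3$ does not depend on $K$. So at least $3m/8$ free indices satisfy $\|\Psi_i\|_F\le8C_3(n/m)^{1/4}$.

Let $\mathcal V$ consist of the $y\in\mathcal H$ that are supported on these indices and satisfy
$$\sum_iy_i(E_i-\tilde E_i)=0,\qquad \sum_iy_i(E_i^\top-\hat E_i)=0 .$$
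Both sums lie in $\mathcal U$. Hence $\dim\mathcal V\ge3m/8-4n-2\dim\mathcal U\ge m/4$ when $C_2$ is large enough.

On $\mathcal V$, the left side of (7) equals $\|\sum_iy_i\Psi_i\|_F^2$. The trace of this quadratic form on $\mathcal V$ is at most $64C_3^2m\sqrt{n/m}$. Some unit vector in $\mathcal V$ therefore gives it a value of at most $256C_3^2\sqrt{n/m}$. With $K=257C_3^2$, this contradicts (7). ∎

***Proof of Lemma IV.2.*** We use the standard averaging argument [16], with the Poisson equation for the Markov noise. Let $\psi$ be a function of one transition of agent $i$, with stationary mean zero and norm at most $B$. The function $h(s)=\sum_{t\ge0}\mathbb E[\psi_t\mid s_0=s]$ has norm at most $B\tau$, and
$$\psi_t=\xi_{t+1}+h(s_t)-h(s_{t+1}), \tag{8}$$
where the $\xi_{t+1}$ are martingale differences of norm at most $3B\tau$. Given one such function for each agent, independence implies
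$$\Big\|\sum_{t<T}\sum_iw_i\psi_t^i\Big\|_{L^2}\le CB\tau\big(\|w\|\sqrt T+1\big). \tag{9}$$
In particular, $\rho_t=r_t-r_w$ is bounded and satisfies $\|\rho_t\|_{L^2}\le CR_{\max}\tau(\|w\|t^{-1/2}+t^{-1})$ for $t\ge1$.

The error $\Delta_t=\theta_t-\theta_w$ obeys
$$\Delta_{t+1}=\Delta_t+\beta_t(z_t-\hat v_t\rho_t-\hat A_t\Delta_t). \tag{10}$$
Here $\hat v_t=\sum_iw_i\phi(s_t^i)$ and $\hat A_t=\sum_iw_i\phi(s_t^i)(\phi(s_t^i)-\phi(s_{t+1}^i))^\top$, while $z_t$ is $\sum_iw_ig_t^i$ evaluated at $(r_w,\theta_w)$. The stationary mean of $z_t$ is zero. We may therefore center each agent's term, and (9) applies to $z_t$ with $B=C(R_{\max}+\|\theta_w\|)$.

By (8), write $z_t=\xi_{t+1}+h_t-h_{t+1}$ and $\hat A_t-A_w=\Xi_{t+1}+H_t-H_{t+1}$. Put $\tilde\Delta_t=\Delta_t+\beta_t(h_t-H_t\Delta_t)$. In the rest of this proof, $O(\cdot)$ may depend on the instance. Since $\beta_t-\beta_{t+1}=O(\beta_t^2)$, (10) gives
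$$\tilde\Delta_{t+1}=(I-\beta_tA_w)\tilde\Delta_t+\beta_t(\xi_{t+1}-\Xi_{t+1}\Delta_t-\hat v_t\rho_t)+O\big(\beta_t^2(1+\|\Delta_t\|)\big).$$
For large $t$, we have $\|\Delta_t\|\le2\|\tilde\Delta_t\|+O(\beta_t)$. Positive definiteness of $A_w$, Young's inequality, and $\mathbb E\rho_t^2=O(\beta_t)$ then yield, for some $c>0$,
$$\mathbb E\|\tilde\Delta_{t+1}\|^2\le(1-c\beta_t)\,\mathbb E\|\tilde\Delta_t\|^2+O(\beta_t^2).$$
As $\beta_t/\beta_{t+1}=1+o(\beta_t)$, induction shows that $\mathbb E\|\Delta_t\|^2=O(\beta_t)$.

Now divide (10) by $\beta_t$ and sum:
$$A_w\sum_{t<T}\Delta_t=\sum_{t<T}(z_t-\hat v_t\rho_t)-\sum_{t<T}(\hat A_t-A_w)\Delta_t+\sum_{t<T}\frac{\Delta_t-\Delta_{t+1}}{\beta_t}.$$
We bound the three sums in $L^2$.

- By (9) and the bound on $\rho_t$, the first is at most $C\tau(R_{\max}+\|\theta_w\|)\|w\|\sqrt T+O(\ln T)$.
- The martingale part of the second is $O(T^{(1-\beta)/2})$. Summation by parts bounds the rest by $O(T^{1-\beta})$.
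- Summation by parts bounds the third by $O(T^{\beta/2})$.

The last two sums are $o(\sqrt T)$ because $1/2<\beta<1$. This proves the lemma. ∎

### C. Proofs of Remaining Technical Results

To prove Lemma IV.3, we use the following case of [7, Theorem 1.1]. *For every undirected graph Laplacian $S$ on $n$ vertices, there is a weighted graph $H$ with at most $4n$ edges whose Laplacian satisfies $S/9\preceq S_H\preceq S$.* We also need a partition lemma.

**Lemma IV.4.** *Consider a weighted undirected graph on a finite set $Z$, and let $\nu(z)=1+\deg(z)$. Then $Z$ can be partitioned into connected parts so that the edges between parts have total weight at most $\nu(Z)/24$, and each part $W$ has the following property. If $L_W$ is the Laplacian of the induced graph, then the nonzero eigenvalues of $\operatorname{diag}(\nu)^{-1}L_W$ satisfy*
$$\sum_{l\ge1}\lambda_l^{-2}\le C\nu(W).$$

Using this lemma on all $n$ vertices at every scale of edge weights would make $\mathcal U$ too large. We therefore move the endpoints of the edges along a tree, so that only $O(n)$ vertices are used over all scales together. Organizing scales by a maximum spanning tree goes back to Benczúr and Karger [17]. Recentering inside a cluster by means of degree constraints is an idea from [11].

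***Proof of Lemma IV.3.*** **Step 1: Scales.** Take $H$ as above, with weights $h_e$. Let $\mathcal T$ be a rooted maximum-weight spanning tree of $H$. For $j\in\mathbb Z$, put $\eta_j=2^{-j}$, and let $\mathcal T_j$ be the forest of tree edges with weight at least $\eta_j$. Every edge of $H$ between two components of $\mathcal T_j$ has weight less than $\eta_j$.

Say that an edge of the original graph is *born* at the first $j$ for which its endpoints lie in one component of $\mathcal T_j$. Let $b_j$ be the total $a$-weight born at $j$. Evaluate $S\preceq9S_H$ on the indicators of the components of $\mathcal T_{j-1}$ and add the results. This gives $b_j\le9\sum_{e:\,h_e<2\eta_j}h_e$, and so
$$\sum_jb_j/\eta_j\le9\sum_{e\in H}h_e\cdot\frac4{h_e}\le144n. \tag{11}$$

Let $h_u$ be the weight of the tree edge from $u$ to its parent. Put $\ell_j(u)=\sqrt{\eta_j/h_u}$ if this edge belongs to $\mathcal T_j$. Put $\ell_j(u)=0$ otherwise, including at the root. Then
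$$\sum_j\ell_j(u)\le4. \tag{12}$$

**Step 2: Settling the edges.** We process the scales in increasing order of $j$. An edge is *pending* at stage $j$ if it has been born and was not settled at an earlier stage. Let $\deg_j(u)$ be the pending weight at $u$. Give $u$ the load $\deg_j(u)/\eta_j+\ell_j(u)$, and let $\Lambda_j$ be the total load. For sufficiently negative $j$, we have $\Lambda_j=0$.

Traverse $\mathcal T_j$ from the leaves upward. Mark $u$ if the combined load of $u$ and the unmarked subtrees hanging from it exceeds one. There are at most $\Lambda_j$ marks, since the corresponding vertex sets are disjoint. Every component of the unmarked forest has load at most one.

Let $p_j(u)$ be the nearest marked ancestor of $u$ in $\mathcal T_j$, where $u$ counts as its own ancestor. If there is none, let $p_j(u)$ be the root of its component. Let $Z_j$ consist of the marked vertices and the roots of the components that contain a mark. Then $|Z_j|\le2\Lambda_j$.

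A pending edge $\{u,v\}$ with $p_j(u)=p_j(v)$ is settled at once. For every other pending edge, both $p_j(u)$ and $p_j(v)$ lie in $Z_j$. Join them by an edge of weight $a(u,v)/\eta_j$, and apply Lemma IV.4 to the resulting graph, for which $\nu(Z_j)\le3\Lambda_j$. Settle the edges whose images lie inside a part.

The edges left pending have total $a$-weight at most $\eta_j\Lambda_j/8$. Hence
$$\Lambda_{j+1}\le\tfrac12\Lambda_j+2b_{j+1}/\eta_{j+1}+\sum_u\ell_{j+1}(u).$$
With (11) and (12), this gives
$$\sum_j\Lambda_j\le Cn. \tag{13}$$
A pending edge contributes $2a(u,v)/\eta_j$ to $\Lambda_j$, so (13) shows that every edge is eventually settled.

**Step 3: The cost of moving endpoints.** Suppose that $\{u,v\}$ is settled at stage $j$, and write $p=p_j(u)$ and $q=p_j(v)$. Consider the closed walk
$$u\to v\rightsquigarrow q\to p\rightsquigarrow u, \tag{14}$$
where $\rightsquigarrow$ denotes a tree path. Put $X_z=X^\top e_z$, and give a step $z\to z'$ the length $\|X_z-X_{z'}\|$. Let $\operatorname{len}_X(u,v)$ be the length of (14). Let $t_j(u)$ be the length of the tree path from $u$ to $p_j(u)$. By the triangle inequality,
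$$\operatorname{len}_X(u,v)\le2\big(\|X_u-X_v\|+t_j(u)+t_j(v)\big).$$

If $u$ is marked, then $t_j(u)=0$. Otherwise, $u$ lies in a component $Q$ of the unmarked forest, and its path uses only parent edges of vertices of $Q$. Let $\nabla_z$ be the length of the parent edge of $z$. The load bound gives $\sum_{z\in Q}\ell_j(z)\le1$ and $\sum_{z\in Q}\deg_j(z)\le\eta_j$. By Cauchy–Schwarz,
$$\sum_{u\in Q}\deg_j(u)\,t_j(u)^2\le\eta_j\sum_{z\in Q:\ \ell_j(z)>0}\frac{\nabla_z^2}{\ell_j(z)}=\sum_{z\in Q:\ \ell_j(z)>0}\ell_j(z)\,h_z\nabla_z^2 .$$
By (12) and $S_H\preceq S$, the sum of the right side over all $Q$ and $j$ is at most $4\operatorname{tr}X^\top SX$. Therefore
$$\sum_{\{u,v\}}a(u,v)\operatorname{len}_X(u,v)^2\le60\operatorname{tr}X^\top SX. \tag{15}$$

For a part $W$ at stage $j$, put $S_W=\eta_jL_W$, extended by zeros to an $n\times n$ matrix. Each original edge contributes to at most one part, and $\|X_p-X_q\|\le\operatorname{len}_X(u,v)$. Taking $X$ to be a single column in (15) gives
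$$\sum_WS_W\preceq60S, \tag{16}$$
where the sum runs over the parts of all stages.

**Step 4: The subspace.** For a part $W$, let $\pi_W\in\mathbb R^n$ be the probability vector on $W$ that is proportional to $\nu$. Let $\mathcal U$ be spanned by:

- the diagonal matrices;
- $e_ze_{z'}^\top$ and $e_{z'}e_z^\top$, for each tree edge $\{z,z'\}$;
- $\pi_We_z^\top$, for each part $W$ and each $z\in W$.

By (13), $\dim\mathcal U\le3n+\sum_j|Z_j|\le Cn$.

Write the walk (14) as $z_0,\dots,z_L=z_0$, and define
$$\Omega_{uv}=\sum_{t<L}e_{z_t}(e_{z_{t+1}}-e_{z_t})^\top=\sum_{t<L}(e_{z_t}-e_{z_0})(e_{z_{t+1}}-e_{z_t})^\top .$$
The first expression shows that $\Omega_{uv}\equiv e_ue_v^\top+e_q(e_p-e_q)^\top$ modulo $\mathcal U$. The second shows that
$$\|X^\top\Omega_{uv}Y\|_F\le\operatorname{len}_X(u,v)\operatorname{len}_Y(u,v).$$
If $p=q$, set $B_{uv}=\Omega_{uv}$. Otherwise, $p$ and $q$ lie in a common part $W$, and we set
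$$B_{uv}=\Omega_{uv}-(e_q-\pi_W)(e_p-e_q)^\top .$$
In both cases, $B_{uv}\in e_ue_v^\top+\mathcal U$.

**Step 5: The bound.** By (15), the terms $\Omega_{uv}$ contribute at most $C(\operatorname{tr}X^\top SX)^{1/2}(\operatorname{tr}Y^\top SY)^{1/2}$ to (6). This is of the required size, because $X^\top SX$ has rank at most $n$ and so $\operatorname{tr}X^\top SX\le\sqrt n\,\|X^\top SX\|_F$.

By Cauchy–Schwarz and (16), the remaining terms contribute at most $CV^{1/2}(\operatorname{tr}Y^\top SY)^{1/2}$, where
$$V=\sum_W\eta_{j(W)}\sum_{z\in W}\nu(z)\,\|X_z-X^\top\pi_W\|^2$$
and $j(W)$ is the stage of $W$.

On each part, expand the function $z\mapsto\sqrt{\eta_{j(W)}}\,X_z$ in an $\ell^2(\nu)$-orthonormal eigenbasis of $\operatorname{diag}(\nu)^{-1}L_W$. Let $\alpha$ index the nonconstant eigenfunctions of all parts, with eigenvalues $\lambda_\alpha$ and vector coefficients $x_\alpha$. Then
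$$V=\sum_\alpha\|x_\alpha\|^2,\qquad \sum_\alpha\lambda_\alpha x_\alpha x_\alpha^\top=X^\top\Big(\sum_WS_W\Big)X\preceq60X^\top SX .$$
Lemma IV.4 and (13) give $\sum_\alpha\lambda_\alpha^{-2}\le Cn$. Inner products of positive semidefinite matrices are nonnegative, so
$$V\le\Big(\sum_\alpha\lambda_\alpha^{-2}\Big)^{1/2}\Big(\sum_\alpha\lambda_\alpha^2\|x_\alpha\|^4\Big)^{1/2}\le C\sqrt n\,\Big\|\sum_\alpha\lambda_\alpha x_\alpha x_\alpha^\top\Big\|_F\le C\sqrt n\,\|X^\top SX\|_F .$$
This proves (6). ∎

The last proof combines a size-dependent expansion condition, as in Alev et al. [18], with a standard heat-kernel truncation [19].

***Proof of Lemma IV.4.*** Put $\kappa=(1-2^{-1/8})/24$, and start with the single part $Z$. Suppose that some part $W$ has a nonempty subset $U$ with $\nu(U)\le\nu(W)/2$ whose cut within $W$ has weight less than $\kappa\,\nu(U)^{7/8}$. Then split $U$ off, and charge $\kappa\,\nu(z)\nu(U)^{-1/8}$ to each $z\in U$. Repeat until no such subset exists.

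The successive sets through which $z$ is charged at least halve in measure, and each has measure at least one. So the total charge to $z$ is at most $\nu(z)/24$. This bounds the weight between parts.

Fix a final part $W$ with at least two vertices, and put $M=\nu(W)$ and $\mathcal E(f)=f^\top L_Wf$. Norms in the rest of the proof are taken in $\ell^2(\nu)$. Let $0<s\le M/2$, and let $f\ge0$ have support of measure at most $s$. Integrating the cut bound over the level sets of $f^2$, and then using Cauchy–Schwarz and $\nu\ge\deg$, gives
$$\kappa s^{-1/8}\|f\|^2\le\sum_{\{u,v\}\subseteq W}\operatorname{weight}(u,v)\,|f_u^2-f_v^2|\le\sqrt{2\mathcal E(f)}\,\|f\|.$$
Thus
$$2\mathcal E(f)\ge\kappa^2s^{-1/4}\|f\|^2. \tag{17}$$
Subtract a median from an eigenfunction orthogonal to the constants, and apply (17) to the positive and negative parts. This shows that the spectral gap is at least $\frac12\kappa^2M^{-1/4}$. In particular, $W$ is connected.

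Let $f_{z,t}=\exp(-t\operatorname{diag}(\nu)^{-1}L_W)\,e_z/\nu(z)$. This function is nonnegative and has $\nu$-integral one. Hence $(f_{z,t}-1/s)_+$ has support of measure at most $s$, squared norm at least $\|f_{z,t}\|^2-2/s$, and energy at most $\mathcal E(f_{z,t})$. Put
$$\zeta(t)=\sum_{l\ge0}e^{-2t\lambda_l}=\sum_{z\in W}\nu(z)\|f_{z,t}\|^2,$$
where $0=\lambda_0<\lambda_1\le\cdots$. By (17),
$$-\zeta'(t)=2\sum_z\nu(z)\mathcal E(f_{z,t})\ge\kappa^2s^{-1/4}\big(\zeta(t)-2M/s\big).$$
Since $\zeta(0)\le M$, it follows that $\zeta(t)\le Me^{-\kappa^2ts^{-1/4}}+2M/s$.

For $l\ge1$, choose $t=1/\lambda_l$ and $s=\min\{t^3,M/2\}$. Then
$$l\,e^{-2}\le\zeta(t)\le Me^{-\kappa^2t^{1/4}}+2M\lambda_l^3+4\le CM\lambda_l^3 .$$
The last step uses $e^{-\kappa^2t^{1/4}}\le Ct^{-3}$ and the bound $M\lambda_l^3\ge\kappa^6/8$ from the spectral gap. Consequently, $\sum_{l\ge1}\lambda_l^{-2}\le\sum_{l\le M}(CM/l)^{2/3}\le CM$. ∎

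## V. Examples

The two federations below prove Theorem III.3. In both, the agents' own rewards are zero, so the only reward is the common vector $R$.

**The dependence on $n$ and $\delta$.** We adapt the usual trace argument for sparsifiers of the complete graph. Take one agent for each pair $\{u,v\}$ of states, so that $N=\binom n2$. With $\Pi=I-\mathbf 1\mathbf 1^\top/n$, let
$$P_{uv}=I-\tfrac14(e_u-e_v)(e_u-e_v)^\top-\tfrac1{2(n-1)}\Pi .$$
These matrices are symmetric, stochastic, and entrywise positive. Their average is $\bar P=I-\ell\,\Pi$, where $\ell=1/(n-1)$. Let the columns of $\Phi$ be an orthonormal basis of $\mathbf 1^\perp$.

Let $w$ be a $\delta$-committee of size $k$, and put $P_w=\sum w_{uv}P_{uv}$. Let $R\perp\mathbf 1$ be an eigenvector of $I-P_w$ with eigenvalue $\ell'$. Then $\Phi\theta_w=R/\ell'$ and $\Phi\theta^*=R/\ell$. So (2) gives $|\ell/\ell'-1|\le\delta$, and hence $|\ell'-\ell|\le2\delta\ell$.

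Computing $\|P_w-\bar P\|_F^2$ from its eigenvalues, and bounding it below by its off-diagonal entries, gives
$$\frac{4\delta^2}{n-1}\ge\|P_w-\bar P\|_F^2\ge\frac18\sum_{\{u,v\}}\Big(w_{uv}-\frac1N\Big)^2\ge\frac18\Big(\frac1k-\frac1N\Big).$$
Rearranging proves Theorem III.3(i). ∎

**A fixed feature matrix.** Put $p=\binom d2$ and $\alpha=2\pi/L$, where $L$ is a large integer. For each $1\le a<b\le d$, take a separate cycle of $L$ states with features
$$\phi(a,b,s)=\cos(s\alpha)e_a+\sin(s\alpha)e_b,\qquad s\in\mathbb Z_L .$$
Thus $n=pL$. The columns of $\Phi$ are nonzero, orthogonal, and orthogonal to $\mathbf 1$.

Let $F^0_{ab}$ be the uniform forward flow of total mass one on cycle $(a,b)$. Take one agent for each $F_{ab}^0$, and $p$ further agents with the flow $\frac1p\sum_{a<b}(F_{ab}^0)^\top$. Finally, replace each flow $F^0$ by $(1-\alpha^2)F^0+\alpha^2\mathbf 1\mathbf 1^\top/n^2$. Each resulting matrix is positive with equal row and column sums, so it is the flow of an ergodic chain.

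The features have mean zero under every $d_i$. For $R=\Phi y$, we therefore have $A_w\theta_w=\Sigma_wy$, where $\Sigma_w=\Phi^\top D_w\Phi$ is positive semidefinite with trace one. Let $w_*$ be the total weight of the last $p$ agents. Averaging around the cycles gives
$$\bar\Sigma=I/d,\qquad A=\chi I/d,\qquad \chi=(1-\alpha^2)(1-\cos\alpha)+\alpha^2\le\tfrac32\alpha^2,$$
$$A_w(a,b)=-\tfrac12(1-\alpha^2)\sin\alpha\,\big(w_{ab}-w_*/p\big)\qquad(a<b). \tag{18}$$
In particular, $\theta^*=y/\chi$.

The hypothesis of Theorem III.3(ii) gives $\|\theta_w\|\ge\|y\|/(2\chi)$ for every $y$. Hence the linear map $y\mapsto\theta_w$ is onto, and $\|A_w\theta_w\|\le\|y\|\le2\chi\|\theta_w\|$. So $\|A_w\|\le3\alpha^2$.

By (18), $|w_{ab}-w_*/p|\le C\alpha$ for all $a<b$. Since the weights sum to one, $|w_{ab}-1/(2p)|\le C\alpha$. When $L$ is large enough in terms of $d$, all $p$ weights $w_{ab}$ are positive. This proves Theorem III.3(ii). ∎

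## VI. Conclusion and Future Directions

However many agents take part in heterogeneous federated TD learning, $O(n/\delta^2)$ of them determine its limits up to relative error $\delta$, for all tasks at once. Non-reversible dynamics cost only a constant factor in this bound. By contrast, they force quadratically many agents when size is measured against the number of features.

Our selection uses the stationary flows of the agents. It would be useful to know how much trajectory data is needed to select a committee, and whether this can be done while the algorithm runs. Two further questions are the optimal dependence on $\varepsilon_p$, and which feature matrices admit committees whose size is linear in $d$.
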